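# Ensemble Regression with Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ experts predict a continuous response, and that any $k$ of their deviations from the optimal predictor are independent. Can a nonlinear ensemble be more accurate than a weighted average? How large must $k$ be for the experts to be as useful as mutually independent ones? We study the worst-case excess mean squared error, to first order as $m\to\infty$. If the deviations are pairwise independent and share any density of finite variance, no ensemble improves on the plain mean, even with unlimited labeled data. If they are four-wise independent, an unsupervised method attains the Cramér–Rao bound of mutual independence without knowing their densities. Three-wise independence never suffices for this bound, unless all the densities are Gaussian. It does suffice to beat the weighted average, except possibly when the characteristic functions of the deviations are entire and have only real zeros.

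## 1 Introduction

In the unsupervised ensemble model of Dror, Nadler, Bilal and Kluger (2017), each of $m$ experts predicts $f_i=g+h_i$, where $g$ is the conditional mean of the response. The deviations $h_i$ may depend on $g$, and only their pairwise relations are restricted. That paper calls the deviations independent, states its theorem for pairwise independent ones, and notes that uncorrelated ones would do. It studies linear ensembles, whose risk depends only on second moments, so these distinctions play no role there.

For nonlinear ensembles they may matter. With mutually independent Laplace errors, the median has asymptotically half the squared error of the mean. With uniform errors, the midrange gains a factor of order $m$. This raises two questions: (i) under pairwise independence, is anything lost by using a linear ensemble? and (ii) how much independence is needed to obtain the full gain of a nonlinear one?

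Section 2 defines the worst-case risk, and Section 3 reviews related work. Our results appear in Section 4, and Section 5 applies them to some common error laws. The longer proofs are in the supplement.

We find that to first order in $1/m$:

1. Under pairwise independence, the mean is minimax for every common error density of finite variance.
2. For every ensemble that is not entirely Gaussian, the risk of mutual independence is attainable if and only if $k\ge4$. It is then attainable without labels.
3. Under three-wise independence, a linear ensemble can be optimal only if the error laws have the Lee–Yang property. The uniform law is a non-Gaussian case in which the mean is exactly optimal.

## 2 Problem Setup

Let $g=\mathbb E[Y\mid X]$ and $f_i=g+h_i$ for $i=1,\dots,m$. As in Dror et al. (2017), the experts are centered, so $\mathbb Eh_i=0$. An ensemble is any Borel function $\hat y$ of $f=(f_1,\dots,f_m)$. Its *risk* is $\mathbb E(\hat y(f)-g)^2$, the amount by which its mean squared error exceeds that of $g$. A bar denotes the average over experts, and $\mathbf 1$ is the all-ones vector.

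Fix densities $p_1,\dots,p_A$ with mean zero and finite variances $\sigma_a^2$. There are $m/A$ experts of each type $a$, and expert $i$ has type $a(i)$. Densities may be repeated, so all rational proportions are covered.

A *$k$-wise model* is a joint law of $(g,h)$ in which $h_i$ has density $p_{a(i)}$ and any $k$ of the $h_i$ are independent. The dependence between $g$ and $h$ is arbitrary. We study
$$R_k(m)=\inf_{\hat y}\ \sup_{k\text{-wise models}}\mathbb E(\hat y(f)-g)^2,\qquad k\ge2,$$
which is nonincreasing in $k$. Constants in $O(\cdot)$ may depend on the densities, but not on $m$ or on the model.

**Two benchmarks.** The Fisher information of type $a$ is
$$I_a=\sup_{\psi\in C_c^1}\int(2\psi'-\psi^2)\,p_a. \tag{1}$$
It is finite exactly when $p_a$ is absolutely continuous and its score $\ell_a=-p_a'/p_a$ lies in $L^2(p_a)$. In that case $I_a=\int\ell_a^2p_a$ (Huber, 1981, Chapter 4). Put
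$$V_{\rm lin}=\Big(\frac1A\sum_a\sigma_a^{-2}\Big)^{-1},\qquad I=\frac1A\sum_aI_a,\qquad V_{\rm CR}=\frac1I,$$
with $1/\infty=0$. Then $V_{\rm CR}\le V_{\rm lin}$, with equality only if every $p_a$ is Gaussian.

The best weights summing to one are $w_i=V_{\rm lin}/(m\sigma_{a(i)}^2)$. Their risk is $V_{\rm lin}/m$ in every pairwise model. They can be estimated without labels, since $\sigma_{a(i)}^2=\mathbb E[(f_i-f_j)(f_i-f_l)]$ for distinct $i,j,l$ (Grubbs, 1948).

**Equivariant risk.** Call $\delta$ *equivariant* if $\delta(h+x\mathbf 1)=\delta(h)+x$. For a finite measure $\mu$ on $\mathbb R^m$, let
$$\mathcal E(\mu)=\inf_{\delta\text{ equivariant}}\int\delta^2\,d\mu .$$
For a probability measure, this is the risk of the estimator of Pitman (1939). As an infimum of positive linear functionals, $\mathcal E$ is monotone, positively homogeneous and superadditive.

Write $Q^x$ for the translate of a law $Q$ by $x\mathbf 1$, and $Q_0$ for the law of mutually independent deviations. The next lemma collects standard facts.

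**Lemma 1.**

*(a) Let $h\sim\mu$, let $T$ be independent of $h$, and set $g=T-\bar h$. Then every ensemble has risk at least $\mathcal E(\mu)$.*

*(b) For any probability measure $Q$ and weights $\lambda_j\ge0$,*
$$\mathcal E\Big(\sum_j\lambda_jQ^{x_j}\Big)\ge\min_c\sum_j\lambda_j(x_j-c)^2 .$$

*(c) Let $I<\infty$ and $S=(mI)^{-1}\sum_i\ell_{a(i)}(h_i)$. Every equivariant $\delta\in L^2(Q_0)$ satisfies $\int\delta S\,dQ_0=\int S^2dQ_0=1/(mI)$. Hence $R_k(m)\ge V_{\rm CR}/m$ for all $k$.*

*Proof.* (a) Given $T=t$, the error $\hat y(t\mathbf 1+h-\bar h\mathbf 1)-t+\bar h$ is an equivariant function of $h$.

(b) The integral of $\delta^2$ equals $\int\sum_j\lambda_j(\delta+x_j)^2dQ$.

(c) Differentiate $\int\delta\,dQ_0^x=x+\text{const}$ at $x=0$. This is allowed because the family is differentiable in quadratic mean and $\int\delta^2dQ_0^x$ is locally bounded. The bound follows from Cauchy–Schwarz and (a). ∎

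All our lower bounds go through part (a). They hold in a single model for each $m$, and so apply even to a learner with unlimited labeled data. Knowing the first two moments of $Y$ does not help either. Since $\operatorname{Var}(g)=\operatorname{Var}(T)+O(1/m)$, for large $m$ any mean and positive variance can be matched by choosing $T$ and the noise $Y-g$.

## 3 Previous Work

### 3.1 Unsupervised Ensemble Regression

Dror et al. (2017) and Tenzer et al. (2022) construct linear ensembles from the covariance matrix of the predictions. Donmez et al. (2010) instead assume a parametric model for the experts.

The closest nonlinear result we know is Corollary 6 of Ignatiadis et al. (2023). They attain the Cramér–Rao bound from $n$ unlabeled samples when the errors are i.i.d., independent of the signal, and have a smooth symmetric density, provided $m^2/n\to0$. Theorem 2 below needs only four-wise independence and finite variances. It allows different and asymmetric error laws, dependence on the signal, and any relative growth of $m$ and $n$.

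### 3.2 Estimation of Location

For $m\ge3$ i.i.d. errors, the mean is the Pitman estimator only in the Gaussian case (Kagan, Linnik and Rao, 1965). The Pitman risk is asymptotic to $1/(mI)$ when $I<\infty$ (Ibragimov and Has'minskii, 1981), and Kagan et al. (2013) give finite-sample refinements. Stone (1975) attains the same asymptotic variance for an unknown symmetric density. All these results assume mutual independence. Theorem 4 shows that the Kagan–Linnik–Rao characterization fails under three-wise independence.

### 3.3 Limited Independence

For fixed $k$ and a fixed marginal, the largest probability that $m$ bits which are $k$-wise independent all equal one has order $m^{-\lfloor k/2\rfloor}$ (Benjamini et al., 2012; Peled et al., 2011). Mixing a unanimous outcome with an evenly split one is a familiar way to create such events, used for example by Pătraşcu and Thorup (2016). We borrow this device, and Proposition 1 is an analogue of their order of magnitude.

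These facts do not settle our questions, because for $k=2,3$ the rare events change only the constant in front of $1/m$. To our knowledge, this constant has not been studied before.

## 4 Nonlinear Ensemble Regression

### 4.1 Pairwise Independent Errors

Our first result shows that knowing the shape of a common error density is of no use, to first order.

**Theorem 1.** *If all deviations have the same density, with variance $\sigma^2$, then $mR_2(m)\to\sigma^2$. Thus the ensemble mean is asymptotically minimax. More generally,*
$$\liminf_{m\to\infty}mR_2(m)\ge A\,\mathcal E(p_1\otimes\cdots\otimes p_A).$$

*Proof.* For $A=1$ we have $\mathcal E(p_1)=\sigma^2=V_{\rm lin}$, so it suffices to prove the inequality. Split the experts into $m'=m/A$ groups, each with one expert of every type. Let $\pi$ be the product density on $\mathbb R^A$.

Fix $d>0$ and a simple function $0\le\tilde\pi\le\pi$ of bounded support. As $z$ ranges over the slab $\{0\le z_1<d\}$, the sequence $(\tilde\pi(z+jd\mathbf 1))_{j\in\mathbb Z}$ takes finitely many values. For each nonzero value $b$ taken on a set of positive measure, let $\nu_b$ be the uniform law on that set. As a measure, $\tilde\pi$ is then a finite sum $\sum_{b,j}\beta_{bj}\nu_b^{jd}$.

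Round each $\beta_{bj}$ down to a multiple $\alpha_{bj}$ of $1/m'$, and collect the rest of $\pi$ in one further component. This writes $\pi=\sum_c\alpha_c\pi_c$, with every $m'\alpha_c$ an integer.

Assign a label to each group as follows. With probability $1/m'$, all groups get the same label, drawn from $\alpha$. Otherwise, arrange $m'\alpha_c$ copies of each label $c$ uniformly at random. Two given groups receive labels $c,c'$ with probability
$$\frac{\alpha_c1_{c=c'}}{m'}+\frac{m'-1}{m'}\cdot\frac{\alpha_c(m'\alpha_{c'}-1_{c=c'})}{m'-1}=\alpha_c\alpha_{c'}. \tag{2}$$
Given the labels, draw the groups independently from their components. Any two groups then have law $\pi\otimes\pi$, so the resulting law $\mu$ of $h$ is pairwise independent with the right marginals. Also,
$$\mu\ge\frac1{m'}\sum_{b,j}\alpha_{bj}\big(\nu_b^{\otimes m'}\big)^{jd}.$$
By Lemma 1(a,b) and superadditivity,
$$\liminf m'R_2(m)\ge\sum_b\min_c\sum_j\beta_{bj}(jd-c)^2 .$$

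Write points of $\mathbb R^A$ as $x\mathbf 1+\Delta$ with $\Delta_1=0$. The last sum equals
$$\int\!\!\int_0^1\Big(S_2-\frac{S_1^2}{S_0}\Big)\,d\theta\,d\Delta,\qquad S_l=d\sum_{x\in(\theta+\mathbb Z)d}x^l\,\tilde\pi(x\mathbf 1+\Delta),$$
where $0/0=0$. The integrand is nonnegative.

The map $F\mapsto d\sum_{x\in(\theta+\mathbb Z)d}F(x)$ is a contraction from $L^1(\mathbb R)$ to $L^1[0,1]$. As $d\to0$, its value tends to $\int F$ for $F\in C_c$, and hence for every integrable $F$. By Fatou's lemma, our lower bound therefore holds with $S_l$ replaced by $\int x^l\tilde\pi(x\mathbf 1+\Delta)\,dx$. Letting $\tilde\pi\uparrow\pi$ and using Fatou's lemma again gives
$$\liminf m'R_2(m)\ge\int\min_c\int(x-c)^2\pi(x\mathbf 1+\Delta)\,dx\,d\Delta=\mathcal E(\pi).\qquad∎$$

**Remark 1.** With several types, a nonlinear ensemble can win already at $k=2$. Let $p_1,p_2$ be the densities of $\varepsilon+U$ and $3\varepsilon+U$, where $\varepsilon$ is a fair sign and $U$ is independent and uniform on $[-0.1,0.1]$. The difference of two experts of different types reveals both signs. Removing the signs and averaging gives $mR_2(m)\le1/300$, whereas $V_{\rm lin}>1$.

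### 4.2 Four-wise Independent Errors

We now describe an unsupervised ensemble that attains $V_{\rm CR}$. It is a clipped one-step correction of the mean, in the spirit of Stone (1975). The score of each expert is learned through (1), as in Cox (1985) and Hyvärinen (2005).

Fix a sequence $\psi_0=0,\psi_1,\psi_2,\dots$ in $C_c^2$ that is dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Given $2n$ unlabeled samples, put $N=\min(m,n)$ and $B=1+\log N$. Let $\Psi$ consist of those $\psi_l$ with $l\le B$ for which $\psi_l,\psi_l',\psi_l''$ are all bounded by $B$.

> **Algorithm 1.**
>
> **Input:** predictions $f_i(x_j)$ on $2n$ i.i.d. samples, and predictions $f$ on a new sample.
>
> 1. For $j\le n$, compute the residuals $r_{ij}=f_i(x_j)-\bar f(x_j)$.
> 2. For each $i$, choose $\hat\psi_i\in\Psi$ maximizing $\sum_{j\le n}(2\psi'-\psi^2)(r_{ij})$.
> 3. Set $\hat s=\max\{1/B,\ (mn)^{-1}\sum_i\sum_{j\le n}\hat\psi_i'(r_{ij})\}$.
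> 4. Let $F(f)=m^{-1}\sum_i\hat\psi_i(f_i-\bar f)$, and let $\hat c$ be the average of $F$ over the other $n$ samples.
>
> **Output:** $\bar f$ plus the correction $(F(f)-\hat c)/\hat s$, with the correction clipped to $[-m^{-1/4},m^{-1/4}]$.

The algorithm uses neither the densities nor the types of the experts.

**Theorem 2.** *As $m,n\to\infty$ in any manner, the expected risk of Algorithm 1 is at most $(V_{\rm CR}+o(1))/m$, uniformly over four-wise models. Moreover, $mR_k(m)\to V_{\rm CR}$ for every $k\ge4$.*

### 4.3 Three-wise Independent Errors

Our main result is that four cannot be replaced by three for any non-Gaussian ensemble, however close to Gaussian it is.

**Theorem 3.** *If some $p_a$ is not Gaussian, then $\liminf_{m\to\infty}mR_3(m)>V_{\rm CR}$.*

The proof plants rare joint failures which the learner cannot tell apart. These failures use up part of the fixed variance of $S$, so they also make the typical samples easier. We must show that the first effect can always be made larger than the second.

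A *profile* is an $A$-tuple $u=(u_a)$ of functions on $\mathbb R$. Operations on profiles are componentwise, and $\langle u,v\rangle=A^{-1}\sum_a\int u_av_ap_a$. Let $\mathcal U$ be the set of bounded profiles with $\int u_ap_a=0$ for every $a$. For $u\in\mathcal U$ with $u\ge-1$, let $Q_u$ be the law of independent deviations with densities $(1+u_{a(i)})p_{a(i)}$.

A *family* is a finite list of pairs $(\lambda_j,u_j)$ with $\lambda_j>0$, $u_j\in\mathcal U$ and $u_j\ge-1$. Its *gain* is
$$G=\inf_m\mathcal E\Big(\sum_j\lambda_jQ_{u_j}\Big).$$
Enlarging a family cannot reduce its gain. If $(1+u_2)p$ is the translate of $(1+u_1)p$ by $d$, Lemma 1(b) gives
$$G\ge\frac{d^2}{1/\lambda_1+1/\lambda_2}. \tag{3}$$

**Lemma 2.** *Fix $k$ and a family. If $k$ is odd, assume that $\sum_j\lambda_ju_j^{\otimes k}=0$. There are a constant $C$ and functions $b_m$ with $|b_m|\le C$ such that, for $0<\epsilon\le1/C$,*
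$$\mu=(1-\epsilon b_m)Q_0+\epsilon\,m^{-\lfloor k/2\rfloor}\sum_j\lambda_jQ_{u_j} \tag{4}$$
*is a probability measure with the same $k$-dimensional marginals as $Q_0$.*

**Proposition 1.** *For each $k$ there is $c>0$, depending on the densities, with $R_k(m)\ge c\,m^{-\lfloor k/2\rfloor}$.*

*Proof.* For small $d>0$, the functions $\min\{p_a(x),p_a(x\mp d)\}$ have positive integrals. After normalization they have the form $(1+u^\pm_a)p_a$, and are translates of each other. Give $u^\pm$ weight one. If $k$ is odd, add the pairs $(\kappa^{-k},-\kappa u^\pm)$ with $\kappa>0$ small. Now apply (3), Lemma 2 and Lemma 1(a). ∎

When $I<\infty$, write $\tau_j=\langle u_j,\ell\rangle$. The *cost* of a family is the number $K=\sum_j\lambda_j\tau_j^2$, and its *load* is the profile $\sum_j\lambda_j\tau_j^2(1+u_j)$. The next lemma replaces the tensor condition of Lemma 2 by a pointwise bound on the load.

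**Lemma 3.** *Let $I<\infty$. A family with load at most $1$ can be enlarged to one with $\sum_j\lambda_ju_j^{\otimes3}=0$ and cost arbitrarily close to $1$.*

**Lemma 4.** *If $I<\infty$ and some $p_a$ is not Gaussian, there is a family with load at most $1$ and gain greater than $I^{-2}$.*

*Proof of Theorem 3.* If $I=\infty$, use Proposition 1. Otherwise, Lemmas 3 and 4 give a family with $\sum_j\lambda_ju_j^{\otimes3}=0$ and $G>K/I^2$. Take $\mu$ from (4), with $k=3$ and $\epsilon C\le1/2$, and put $\mu_0=(1-\epsilon b_m)Q_0$.

Since $\mu$ is pairwise independent, $\int S^2d\mu=1/(mI)$. Also, $\int S^2dQ_{u_j}=\tau_j^2/I^2+O(1/m)$. Hence
$$m\int S^2d\mu_0=\frac1I-\frac{\epsilon K}{I^2}+O(1/m).$$

Let $\delta$ be equivariant with $\int\delta^2d\mu_0<\infty$. Since $\mu_0\ge Q_0/2$, Lemma 1(c) applies, and $\xi=\delta-S$ is orthogonal to $S$ in $L^2(Q_0)$. With norms taken in that space,
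$$\int\delta^2d\mu_0\ \ge\ \int S^2d\mu_0-2\epsilon C\|S\|\|\xi\|+\tfrac12\|\xi\|^2\ \ge\ \int S^2d\mu_0-\frac{2\epsilon^2C^2}{mI}.$$
By superadditivity,
$$m\,\mathcal E(\mu)\ge\frac1I+\epsilon\Big(G-\frac K{I^2}\Big)-\frac{2\epsilon^2C^2}I-O(1/m).$$
Choose $\epsilon$ small and fixed, and apply Lemma 1(a). ∎

We next ask when three-wise independence gives no advantage over a linear ensemble. Let $\phi_a$ be the characteristic function of $p_a$. We say that $p_a$ has the *Lee–Yang property* if it is symmetric and $\phi_a$ extends to an entire function with only real zeros (see Newman, 1975).

**Theorem 4.**

*(a) If $\limsup_{m\to\infty}mR_3(m)=V_{\rm lin}$, then every $p_a$ has the Lee–Yang property, and near the origin $\sigma_a^{-2}\log\phi_a$ does not depend on $a$.*

*(b) Suppose that all deviations have the law of $c_0Z+\sum_{l\ge1}c_l\varepsilon_l$, where $Z$ is standard Gaussian, the $\varepsilon_l$ are fair signs, all are independent, and $\sigma^2=\sum_{l\ge0}c_l^2<\infty$. Then $R_3(m)=\sigma^2/m$ for every even $m$.*

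### 4.4 Practical Issues

First, our lower bounds for $k=2,3$ come from joint failures whose probability is of order $1/m$. They concern the mean squared error, and not the error on a typical sample. Indeed, the proof of Theorem 2 uses four-wise independence only to show that
$$m\,\mathbb E\big[\bar h^2;\ |\bar h|>m^{-1/4}\big]\to0. \tag{5}$$
Pairwise independence together with (5) is therefore enough for Algorithm 1.

Second, we take the experts to be exactly centered. Any error from estimating their biases is additional.

Finally, the guarantees are asymptotic in $m$. Algorithm 1 was chosen for ease of analysis and has not been tested on data.

## 5 Examples

The table gives the limit of $mR_k(m)$ for a common density of variance one. An open interval means that both the lower and upper limits lie in it. All entries follow from Theorems 1–4.

| Error law | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
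| Gaussian | $1$ | $1$ | $1$ |
| Logistic | $1$ | $(9/\pi^2,\,1)$ | $9/\pi^2$ |
| Laplace | $1$ | $(1/2,\,1)$ | $1/2$ |
| Centered exponential | $1$ | $(0,1)$ | $0$ |
| Uniform | $1$ | $1$ | $0$ |

In the three middle rows the characteristic function is not entire, so each of the steps from $k=2$ to $k=4$ gives a strict improvement.

The uniform law on $[-1,1]$ is that of $\sum_{l\ge1}2^{-l}\varepsilon_l$, so Theorem 4(b) applies. Odd $m$ are covered because $R_3(m+1)\le R_3(m)$.

For this law the step to $k=4$ changes the rate. By the fourth moment inequality, an interval of probability $x\ge1/m$ contains no deviation with probability at most $4/(mx)^2$. Applying this at both ends of the support shows that the midrange has risk $O(m^{-2}\log m)$.

## 6 Summary and Discussion

The restriction to linear ensembles in Dror et al. (2017) loses nothing, to first order, when pairwise independent experts share an error density. Four-wise independence gives the full first-order benefit of mutual independence, without labels. Three-wise independence does so only for Gaussian errors.

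Several questions remain. We have not determined the three-wise constant in general, nor the pairwise constant for several types. There is also a gap between the necessary and the sufficient conditions of Theorem 4. Finally, when $I=\infty$ and $k\ge4$ the risk is $o(1/m)$, and its exact rate is open.

---

# Supplementary Material

## A Proofs

We use the following truncation twice. For every $\zeta>0$ there is $C_\zeta$ such that
$$h_i=h_i^{\rm b}+h_i^{\rm t},\qquad |h_i^{\rm b}|\le C_\zeta,\qquad\mathbb E(h_i^{\rm t})^2\le\zeta, \tag{6}$$
where the bounded part and the tail part are mean-zero functions of $h_i$.

### Proof of Theorem 2

Put $\eta=m^{-1/4}$. Four-wise independence gives $\mathbb E(\overline{h^{\rm b}})^4\le3C_\zeta^4/m^2$, and Chebyshev's inequality gives $\Pr(|\bar h|>\eta)=O(m^{-1/2})$. By Cauchy–Schwarz, the left side of (5) is at most $2\zeta+O(C_\zeta^2m^{-1/4})$. This proves (5).

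On $\{|\bar h|>\eta\}$ the error of the algorithm is at most $2|\bar h|$. This event thus contributes $o(1/m)$ to the risk. The rest of the proof uses only pairwise independence.

*Expansion.* Condition on the first $n$ samples. Let $c$, $s$ and $v$ be the averages over $i$ of the integrals of $\hat\psi_i$, $\hat\psi_i'$ and $\hat\psi_i^2$ against $p_{a(i)}$. Put
$$U=\frac1m\sum_i\hat\psi_i(h_i)-c,\qquad W=\frac1m\sum_i\hat\psi_i'(h_i)-s .$$
Then $\mathbb EU^2\le v/m\le B^2/m$ and $\mathbb EW^2\le B^2/m$. Since $f_i-\bar f=h_i-\bar h$, Taylor's theorem gives
$$F=c+U-(s+W)\bar h+\rho,\qquad|\rho|\le B\bar h^2/2 .$$
Hence $|\mathbb EF-c|=O(B/m)$. Also $|F-c|\le|U|+B|\bar h|$, so $\mathbb E(F-c)^2=O(B^2/m)$. Together these give $\mathbb E(\hat c-c)^2=O(B^2/(mN))$.

On $\{|\bar h|\le\eta\}$, clipping can only move the correction closer to $-\bar h$. There the error is at most
$$\big|U+(\hat s-s)\bar h-W\bar h+\rho+c-\hat c\big|\,/\,\hat s. \tag{7}$$

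*The first $n$ samples.* Let $\epsilon_i$ be the largest discrepancy, over $\psi\in\Psi$, between the average of $\psi'$ or $\psi^2$ over the residuals $r_{ij}$ and its integral against $p_{a(i)}$. There are $O(B)$ such functions, and their sup norms and Lipschitz constants are $O(B^2)$. Since $r_{ij}=h_i(x_j)-\bar h(x_j)$, we get $\mathbb E\epsilon_i^2=O(B^5/N)$. So the event $\{\bar\epsilon\le N^{-1/4}\}$ fails with probability $O(B^5N^{-1/2})$.

The error is always at most $|\bar h|+B|F-\hat c|$, whose conditional second moment is $O(B^4/m)$. Failure of this event therefore contributes $o(1/m)$.

When the event holds, Step 2 gives $2s-v\ge J_N-6N^{-1/4}$, where
$$J_N=\frac1A\sum_a\max_{\psi\in\Psi}\int(2\psi'-\psi^2)p_a .$$
By (1), $J_N\uparrow I>0$. For large $N$, it follows that $s$ is bounded away from zero and $|\hat s-s|\le N^{-1/4}$. The conditional $L^2$ norm of (7) on $\{|\bar h|\le\eta\}$ is then at most
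$$m^{-1/2}\big[(1+o(1))\sqrt v/s+O(BN^{-1/4})\big].$$
Finally, $(s-v)^2\ge0$ gives $v/s^2\le1/(2s-v)\le V_{\rm CR}+o(1)$. This proves the first claim.

The argument also applies when the $2n$ samples are simulated from $Q_0$. Averaging the output over this simulation gives a fixed ensemble, which obeys the same bound by Jensen's inequality. Together with Lemma 1(c), this gives $mR_k(m)\to V_{\rm CR}$. ∎

### Proof of Lemma 2

Write $F\equiv F'$ if $\int(F-F')\varphi\,dQ_0=0$ for every bounded $\varphi$ that depends on at most $k$ coordinates. Let $e_r(u)$ be the elementary symmetric polynomial of degree $r$ in the variables $u_{a(i)}(h_i)$. Then $dQ_u/dQ_0=\sum_re_r(u)$, and $e_r(u)\equiv0$ for $r>k$.

Following Salem and Zygmund (1947), consider the product
$$\prod_i\Big(1+\frac{\mathrm it\,u_{a(i)}(h_i)}{\sqrt m}\Big)\equiv\sum_{r=0}^k(\mathrm it)^rm^{-r/2}e_r(u).$$
Its modulus is at most $\exp(t^2\|u\|_\infty^2/2)$. Take $t=0,\dots,k$, invert the Vandermonde matrix, and take real parts. This shows that for $r\le k$, the function $m^{-r/2}e_r(u)$ is equivalent to a real function bounded uniformly in $m$.

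If $k$ is odd, the hypothesis gives $\sum_j\lambda_je_k(u_j)=0$. So for either parity,
$$m^{-\lfloor k/2\rfloor}\sum_j\lambda_j\frac{dQ_{u_j}}{dQ_0}\equiv\sum_j\lambda_j\sum_{r\le2\lfloor k/2\rfloor}m^{-\lfloor k/2\rfloor}e_r(u_j)\equiv b_m$$
for some uniformly bounded real $b_m$. The density of (4) with respect to $Q_0$ is then nonnegative and equivalent to $1$. ∎

### Proof of Lemma 3

Fix $\eta>0$ and $e\in\mathcal U$ with $\langle e,\ell\rangle=1$. Let $z=\sum_j\lambda_j\tau_j^2u_j\in\mathcal U$. The hypothesis reads $K+z\le1$, and integrating it gives $K\le1$.

We first cancel $z$. Put $\omega=1-K+\eta$. The infimum of $-z/\omega$ exceeds $-1$. So for small $t>0$, the profiles $u^\pm=-z/\omega\pm te$ are at least $-1$ and are not orthogonal to $\ell$. Add them with weights $\omega/(2\langle u^\pm,\ell\rangle^2)$. The enlarged family has cost $1+\eta$ and satisfies
$$\sum_j\lambda_j\tau_j^2u_j=0,\qquad\text{and hence}\qquad\sum_j\lambda_j\tau_j^3=0. \tag{8}$$

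For this family, define
$$u_j(s)=(u_j-\tau_je)+s\tau_je,\qquad T(s)=\sum_j\lambda_ju_j(s)^{\otimes3}.$$
By (8), the coefficients of $s^2$ and $s^3$ in $T(s)$ vanish. Thus $T$ is affine, and for $0<s<1$,
$$T(1)-\frac1sT(s)+\frac{1-s}sT(0)=0. \tag{9}$$

Choose $\kappa>0$ with $\kappa|u_j(s)|\le1$ for all $j$ and all $s\in[0,1]$. For each $j$, add the pairs
$$\Big(\frac{\lambda_j}{s\kappa^3},\,-\kappa u_j(s)\Big)\qquad\text{and}\qquad\Big(\frac{\lambda_j(1-s)}{s\kappa^3},\,\kappa u_j(0)\Big).$$
By (9), the third tensor moment of the final family vanishes. Since $\langle u_j(s),\ell\rangle=s\tau_j$, its cost is $(1+\eta)(1+s/\kappa)$. Take $\eta$ small, and then $s$ small. ∎

### Proof of Lemma 4

For a nonnegative profile $\rho$, let $\Gamma(\rho)$ be the supremum of the gains of families with load at most $\rho$. Scaling weights and taking unions shows that $\Gamma$ is positively homogeneous and superadditive. We must prove that $\Gamma(1)>I^{-2}$.

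Let $\mathcal V\subset\mathcal U$ consist of the profiles $v_a=\varphi_a-\int\varphi_ap_a$ with $\varphi_a\in C_c^\infty$. Put
$$\mathcal V_0=\{v\in\mathcal V:\langle v,\ell\rangle=0\},\qquad\gamma(v)=\langle v\ell-v',\ell\rangle .$$

*Step 1: small shifts.* We claim that if $v\in\mathcal V_0$ and $\|v\|_\infty+\|v'\|_\infty$ is small, then
$$\Gamma(1+v)\ge(I+\gamma(v))^{-2}. \tag{10}$$

Let $q=(1+v)p$. For small $d>0$, define $u^\pm\in\mathcal U$ by
$$(1+u_a^\pm(x))\,p_a(x)=\min\{q_a(x),q_a(x\mp d)\}/Z_a,$$
where $Z_a$ normalizes the right side. These two profiles of densities are translates of each other by $d$.

Finite Fisher information gives $\sqrt{q_a}\in H^1(\mathbb R)$. Hence, for every $F\in L^2(q_a)$,
$$\frac1d\int\big(q_a(x)-q_a(x\mp d)\big)_+F(x)\,dx\ \longrightarrow\ \int(\pm q_a')_+F\qquad(d\to0). \tag{11}$$
To see this, write $(y-y')_+=(\sqrt y-\sqrt{y'})_+\,(\sqrt y+\min\{\sqrt y,\sqrt{y'}\})$. The first factor, divided by $d$, converges in $L^2$ to $(\pm(\sqrt{q_a})')_+$. The second, multiplied by $F$, converges in $L^2$ to $2\sqrt{q_a}F$ by dominated convergence.

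Let $\tau_\pm=\langle u^\pm,\ell\rangle$. Apply (11) with $F=1$ and $F=\ell_a$, and use $\sum_a\int q_a\ell_a=0$. This gives $Z_a\to1$ and
$$\frac{\tau_\pm}d\to\alpha_\pm=\frac1A\sum_a\Big[\int(q_a')_+\int q_a\ell_a-\int(\pm q_a')_+\ell_a\Big].$$
Since $q'=(v'-(1+v)\ell)p$, we have $\alpha_+-\alpha_-=I+\gamma(v)$.

At $v=0$ we have $\alpha_+=\langle\ell_-,\ell_-\rangle>0$ and $\alpha_-=-\langle\ell_+,\ell_+\rangle<0$, where $\ell_\pm$ are the positive and negative parts of $\ell$. These signs persist for small $v$, so $\tau_+>0>\tau_-$ for small $d$.

Give $u^\pm$ the weights $\lambda_\pm=1/(|\tau_\pm|(\tau_+-\tau_-))$. Then $\lambda_+\tau_+^2+\lambda_-\tau_-^2=1$, so the load is at most $(1+v)/\min_aZ_a$. By (3), the gain is at least $d^2/(\tau_+-\tau_-)^2$. Letting $d\to0$ proves (10).

*Step 2: convexity.* Suppose that $\gamma(v)\ne0$ for some $v\in\mathcal V_0$. After scaling $v$ down, (10) gives
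$$\Gamma(1)\ge\tfrac12(I+\gamma(v))^{-2}+\tfrac12(I-\gamma(v))^{-2}>I^{-2}.$$

*Step 3: the exceptional densities.* Otherwise $\gamma$ vanishes on $\mathcal V_0$. Then there is a constant $c$ with $\gamma(v)=c\langle v,\ell\rangle$ on $\mathcal V$. Taking $v$ supported on one type gives
$$p_a''=(\ell_a^2-I_a-c\ell_a)\,p_a$$
in the sense of distributions. The right side is integrable, so $p_a'$ is absolutely continuous. On $\{p_a>0\}$ the equation becomes $\ell_a'=I_a+c\ell_a$. Its solutions are bounded on bounded intervals, so $p_a$ is positive and smooth on all of $\mathbb R$.

If $c=0$, every $p_a$ is Gaussian, which is excluded. Thus $c\ne0$ and $\ell_a(x)=B_ae^{cx}-I_a/c$ for some constants $B_a$. (These are log-gamma laws.) All the scores are bounded on the half-line $\{cx\le0\}$, and we exploit this with a large shift.

Let $\nu_1\in C_c^\infty$ be a density on this half-line, and let $\nu_2$ be its translate by a distance $D$ further into it. Consider the family with profiles $u_j=\nu_j/p-1$, $j=1,2$, and weights one. By (3), its gain is at least $D^2/2$. The numbers $\tau_1,\tau_2$ are bounded uniformly in $D$, and the load $\rho_0$ satisfies
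$$\int\rho_{0,a}\,p_a=\tau_1^2+\tau_2^2,\qquad\langle\rho_0,\ell\rangle=\tau_1^3+\tau_2^3 .$$

Fix two profiles $\nu^\pm$ of $C_c^\infty$ densities, with $\nu_a^\pm$ supported where $\pm\ell_a>0$. Add to $\rho_0$ a nonnegative multiple of $\nu^+/p$ or $\nu^-/p$, to obtain $\rho\ge\rho_0$ with $\langle\rho,\ell\rangle=0$. Each $\rho_a$ lies in $C_c^\infty$. The number $M=\int\rho_ap_a$ does not depend on $a$ and is bounded uniformly in $D$.

For small $\epsilon>0$,
$$1-\epsilon\rho=(1-\epsilon M)(1+v),\qquad v=-\frac{\epsilon(\rho-M)}{1-\epsilon M}\in\mathcal V_0 .$$
Since $\gamma(v)=0$, (10) gives
$$\Gamma(1)\ge\epsilon\Gamma(\rho)+\Gamma(1-\epsilon\rho)\ge I^{-2}+\epsilon\big(D^2/2-MI^{-2}\big).$$
Choose $D$ large, and then $\epsilon$ small. ∎

### Proof of Theorem 4

We use two classical results.

* **Loewner's theorem** (Donoghue, 1974). Let $L$ be a real $C^1$ function on an open interval $J$. Suppose that the kernel $L[s,t]=(L(s)-L(t))/(s-t)$, with $L[s,s]=L'(s)$, is positive semidefinite. Then $L$ extends holomorphically to $(\mathbb C\setminus\mathbb R)\cup J$.
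* **Analytic characteristic functions** (Lukacs, 1970, Theorem 7.1.1). A characteristic function that is analytic near $0$ is analytic in a maximal horizontal strip. Any boundary line of this strip meets the imaginary axis at a singular point.

**(a)** Write $V=V_{\rm lin}$, and let $H=\sum_iw_ih_i$ be the error of the weighted average. Choose an open interval $J\ni0$ on which every $|\phi_a|\ge1/2$. For $s,t\in J$, define
$$M_a(s)=\frac{A}{m\phi_a(s)}\sum_{i:\,a(i)=a}e^{\mathrm ish_i},\qquad L_a(s)=-\frac{\phi_a'(s)}{\sigma_a^2\phi_a(s)},$$
$$F_{ab}(s,t)=M_a(s)\,M_b(t)^*\,e^{-\mathrm i(s-t)H}-1,$$
where $*$ denotes complex conjugation. The statistic $F_{ab}(s,t)$ is unchanged when $h$ is replaced by $h+x\mathbf 1$, so it can be computed from $f$. Pairwise independence gives $\mathbb E|F_{ab}(s,t)|^2=O(1/m)$.

Let $F$ be the real part of a fixed finite linear combination of these statistics. Suppose that for some $\kappa>0$,
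$$m\,\mathbb E[HF]\ge\kappa\quad\text{for all large }m\text{ and all three-wise models.} \tag{12}$$
Then the ensemble $\sum_iw_if_i-\epsilon F$ has risk at most $(V-2\epsilon\kappa+O(\epsilon^2))/m$, which contradicts the hypothesis for small $\epsilon$. So no such $F$ exists.

*Step 1: equal frequencies.* Direct calculation gives $m\,\mathbb E[HM_a(s)]=\mathrm iVL_a(s)$. Under three-wise independence, only terms with three equal indices contribute to $\mathbb E[H(M_a(s)-1)(M_b(t)^*-1)]$, so this expectation is $O(m^{-2})$. Therefore
$$m\,\mathbb E[HM_a(s)M_b(t)^*]=\mathrm iV\big(L_a(s)-L_b(t)^*\big)+O(1/m). \tag{13}$$
If $L_a(s)\ne L_b(s)^*$, a multiple of $F_{ab}(s,s)$ would yield (12). Hence all the $L_a$ equal one real function $L$, which is $C^1$ because the variances are finite. This proves the claim about $\log\phi_a$.

*Step 2: unequal frequencies.* Fix $a=b$ and drop these indices. Define
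$$\Theta(s,t)=m\,\mathbb E\Big[H^2\int_0^1M(s)e^{-\mathrm is\theta H}\big(M(t)e^{-\mathrm it\theta H}\big)^*d\theta\Big].$$
This kernel is positive semidefinite in every model. The identity $1-e^{-\mathrm ix}=\mathrm ix\int_0^1e^{-\mathrm i\theta x}d\theta$ and (13) give, for fixed $s\ne t$,
$$\frac{m\,\mathbb E[HF(s,t)]}{\mathrm i(s-t)}=V\,L[s,t]-\Theta(s,t)+O(1/m). \tag{14}$$

The kernels $\Theta$ are equicontinuous, uniformly over $m$ and over three-wise models. Indeed, $M(t)e^{-\mathrm it\theta H}$ is bounded by $2$, and is Lipschitz in $t$ with constant $O(W)$, where $W=1+m^{-1}\sum_i|h_i|$. Split $H=H^{\rm b}+H^{\rm t}$ according to (6). Three-wise independence gives $\mathbb E[h_i^{\rm b}h_j^{\rm b}W]=0$ for $i\ne j$, so $m\,\mathbb E[(H^{\rm b})^2W]=O(C_\zeta^2)$. Also $m\,\mathbb E(H^{\rm t})^2=O(\zeta)$. Hence for every $\zeta>0$,
$$|\Theta(s,t)-\Theta(s,t')|=O\big(\zeta+C_\zeta^2|t-t'|\big).$$

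Suppose that the kernel $L[s,t]$ is not positive semidefinite. Then there are points $s_j\in J$ and real numbers $c_j$ with $V\sum_{j,l}c_jc_lL[s_j,s_l]=-4\kappa<0$. Choose $t_l$ near $s_l$, and different from all the $s_j$, such that for all $m$ and all three-wise models,
$$V\sum_{j,l}c_jc_lL[s_j,t_l]\le-3\kappa,\qquad\operatorname{Re}\sum_{j,l}c_jc_l\Theta(s_j,t_l)\ge-\kappa .$$
By (14), the statistic
$$F=-\operatorname{Re}\sum_{j,l}\frac{c_jc_lF(s_j,t_l)}{\mathrm i(s_j-t_l)}$$
satisfies (12), which is impossible. Thus $L[s,t]$ is positive semidefinite.

*Step 3: continuation.* By Loewner's theorem, $L$ extends holomorphically to the star-shaped domain $\Omega=(\mathbb C\setminus\mathbb R)\cup J$. Therefore
$$\phi_a(z)=\exp\Big(-\sigma_a^2\int_0^zL\Big)$$
extends from $J$ to a holomorphic function without zeros on $\Omega$. Since $\Omega$ contains the imaginary axis, the second classical result shows that $\phi_a$ is entire. Its zeros lie outside $\Omega$, and so are real. It is real on $J$, and hence on $\mathbb R$, so $p_a$ is symmetric.

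**(b)** Let $\varepsilon\in\{\pm1\}^m$ be a fair sign times $\mathbf 1$ with probability $1/m$. Otherwise let it be uniform among the sign vectors with sum zero. By the calculation (2), its coordinates are pairwise independent fair signs. Its law is invariant under $\varepsilon\mapsto-\varepsilon$, so products of three distinct coordinates have mean zero. The coordinates are therefore three-wise independent.

We also have $\mathbb E[\bar\varepsilon\mid\varepsilon-\bar\varepsilon\mathbf 1]=0$. Indeed, $\bar\varepsilon$ is a fair sign when the residual vector vanishes, and is zero otherwise. A standard Gaussian vector $Z$ satisfies the same identity.

Take independent copies and set $h=c_0Z+\sum_lc_l\varepsilon^{(l)}$. This vector is three-wise independent and has the required marginals. As in the convolution inequality for Pitman estimators (see Kagan et al., 2013), condition first on the residual vectors of all the summands. This gives $\mathbb E[\bar h\mid h-\bar h\mathbf 1]=0$.

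Every equivariant $\delta$ equals $\bar h+\delta(h-\bar h\mathbf 1)$, so $\mathbb E\delta^2\ge\mathbb E\bar h^2=\sigma^2/m$. By Lemma 1(a), $R_3(m)\ge\sigma^2/m$, and the mean attains this value. ∎
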